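# The optimal critical mean of a large real antisymmetric Gaussian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real antisymmetric Gaussian matrix whose entries have variance $J^2/N$ and means of modulus at most $J_0/N$. For a constant mean above the diagonal, the first eigenvalues leave the semicircle at $J_0=\pi J/2$. We prove that this value is optimal among all such means and all observables invariant under signed permutations of the indices: below it, none of these observables detects the mean with vanishing error. We compute the smallest limiting error and show that it is attained by the constant mean and by functions of the eigenvalues. The higher critical values can be improved. For the constant mean, each fixed eigenmode can be partially recovered as soon as $J_0>\pi J/2$.

## I. Introduction

Let $N$ be even and let $\mathbf J=W+M$ be a real antisymmetric $N\times N$ matrix. The entries $W_{ij}$, $i<j$, are independent centered Gaussians of variance $J^2/N$. The mean $M$ is deterministic and satisfies
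$$|M_{ij}|\le J_0/N, \tag{1}$$
with $J$ and $J_0$ independent of $N$.

Katsevich and Meshcheriakov [1] studied $M=J_0A/N$, where $A_{ij}=\operatorname{sign}(j-i)$. Their replica calculation extends the symmetric case [2]. It shows that the $k$-th mode of the mean,
$$(u_k)_j=N^{-1/2}e^{-\mathrm i\pi(2k-1)j/N},$$
produces a pair of eigenvalues of $\mathrm i\mathbf J$ outside the semicircle when
$$J_0>J^{crit}_{0,k}=(2k-1)\frac{\pi J}{2}. \tag{2}$$
We ask how far the values (2) can be lowered by choosing another mean satisfying (1), or by looking at more than the spectrum.

A signed permutation matrix $\Pi_{ia}=s_i\delta_{a,\tau(i)}$, with $s_i=\pm1$ and $\tau\in S_N$, acts by $(\Pi\mathbf J\Pi^T)_{ij}=s_is_jJ_{\tau(i)\tau(j)}$. We call an event or a function *invariant* if all these maps preserve it. The spectrum is invariant, but it consists of only $N/2$ numbers, whereas the invariants determine all the entries up to finitely many choices. Define the *visibility* of the mean by
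$$V_N(M)=\sup_{E\ \text{invariant}}\big|\mathbb P(W+M\in E)-\mathbb P(W\in E)\big|.$$
The smallest sum of the two error probabilities of an invariant test is $1-V_N(M)$. Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Theorem 1.** *With the supremum taken over all antisymmetric $M$ satisfying (1),*
$$\lim_{N\to\infty}\sup_M V_N(M)=\lim_{N\to\infty}V_N\Big(\frac{J_0A}{N}\Big)=\begin{cases}\operatorname{erf}\sqrt{\Sigma_*/8}, & J_0<\pi J/2;\\ 1, & J_0\ge \pi J/2,\end{cases} \tag{3}$$
*where*
$$\Sigma_*=-\sum_{k=1}^\infty\log\cos\frac{2J_0^2}{(2k-1)\pi J^2}.$$
*At $J_0=\pi J/2$, a sequence of means satisfying (1) has $V_N(M)\to1$ if and only if $\min_\Pi\|\Pi M\Pi^T-J_0A/N\|_F\to0$.*

We derive this from a formula for each individual mean.

**Theorem 2.** *Let $J_0<\sqrt3\,J$. Uniformly over antisymmetric $M$ satisfying (1),*
$$V_N(M)=\operatorname{erf}\sqrt{\Sigma(M)/8}+o(1),\qquad \Sigma(M)=\sum_{m\ge2}\frac{(\operatorname{tr}M^m)^2}{2mJ^{2m}}\in[0,\infty]. \tag{4}$$
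*The same formula holds if only events depending on the eigenvalues are allowed.*

For the higher modes, call a unit vector $v(\mathbf J)\in\mathbb C^N$ *covariant* if $v(\Pi\mathbf J\Pi^T)=\Pi v(\mathbf J)$ up to a phase, almost surely.

**Theorem 3.** *Let $M=J_0A/N$ and fix $k\ge1$. If $J_0<\pi J/2$, every covariant unit vector satisfies $\mathbb E|u_k^*v|^2=O(N^{-1/2})$. If $J_0>\pi J/2$, there is an explicit covariant unit vector for which $|u_k^*v|$ converges in probability to the positive constant (19).*

Both parts of the symmetry are needed for the constant $\pi/2$. If only sign changes are imposed, one can use the spectrum of the symmetric matrix $(A_{ij}J_{ij})$, which detects $J_0A/N$ for $J_0>J$ by [2]. If only permutations are imposed, the row sums detect it for every fixed $J_0>0$. Kunisky, Spielman and Yu [3] treated the latter problem for random tournaments, and also proved the analogue of $J^{crit}_{0,1}$ for the largest eigenvalue. Outliers and eigenvectors for antisymmetric means of fixed rank were analyzed in [4].

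Lower bounds against arbitrary tests are known for spikes of fixed rank, drawn from spherical or product priors [5–8]. Here the mean is arbitrary subject to (1) and may have full rank. The direct bound $\|(NM_{ij}M_{\tau(i)\tau(j)})\|\le J_0^2$ controls the second moment of the likelihood ratio only for $J_0<J$. Our main new step is an entropy inequality for signed permutations, which covers $\|M\|<J$ up to $J_0=\sqrt3J$. This range contains $\pi J/2$ because $\pi^2<12$.

The extremal property of $A$ that we use is not new. Pick [9] proved it for the operator norm (see also [10]). Fang and Huang [11] proved it for traces of powers divisible by four, and their argument gives all even powers.

The proof has four steps:

1. Express $V_N$ through a likelihood ratio, whose second moment is a sum over one signed permutation.
2. Bound the energy in this sum by the entropy, so that atypical permutations can be discarded.
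3. Evaluate the remaining sum and match it with statistics of cycles, following the method of [12, 8].
4. Maximize over the mean.

The symmetry has a simple meaning for the $\mathrm{SYK}_2$ Hamiltonian $\mathrm i\sum_{i<j}J_{ij}\psi_i\psi_j$. An observable of the couplings is invariant exactly when it does not depend on how the Majorana operators are numbered or on the sign chosen for each of them.

## II. The technique

From now on $J=1$. Write $M^\Pi=\Pi M\Pi^T$, and let $\mathbb E_\Pi$ denote the uniform average over signed permutations. For uniform $\Pi$, the matrices $W+M$ and $W+M^\Pi$ give the same probability to every invariant event. The density of $W+M^\Pi$ with respect to the law of $W$ is
$$L=\mathbb E_\Pi L_\Pi,\qquad L_\Pi(W)=\exp\Big(N\sum_{i<j}\big(W_{ij}M^\Pi_{ij}-\tfrac12(M^\Pi_{ij})^2\big)\Big).$$
The function $L$ is itself invariant, so
$$V_N(M)=\tfrac12\,\mathbb E|L(W)-1|. \tag{5}$$

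For any real matrix $X$, put
$$U(X)=\frac N2\operatorname{tr}(M^TXMX^T)=\frac N2\operatorname{tr}\big((MX)^T(XM)\big). \tag{6}$$
Gaussian integration gives $\mathbb E L_\Pi L_{\Pi'}=e^{U(\Pi^T\Pi')}$. Our working formula is therefore
$$\mathbb EL^2=\mathbb E_\Pi e^{U(\Pi)}=\mathbb E_\tau\mathbb E_s\,e^{s^TBs/2},\qquad B_{ij}=NM_{ij}M_{\tau(i)\tau(j)}. \tag{7}$$
The matrix $B$ is symmetric and has zero diagonal.

We also need monotonicity:
$$V_N(cM)\le V_N(M),\qquad 0\le c\le1. \tag{8}$$
Let $W'$ be an independent copy of $W$. For an invariant event $E$, the function $Y\mapsto\mathbb P(cY+\sqrt{1-c^2}\,W'\in E)$ is invariant and takes values in $[0,1]$. Its expectations at $Y=W+M$ and $Y=W$ are $\mathbb P(W+cM\in E)$ and $\mathbb P(W\in E)$. Integration over its level sets proves (8). The same proof works for events depending on the eigenvalues, since these are the $O(N)$-invariant events.

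## III. Invariants of the matrix with zero mean

We first construct the statistics that will turn out to be optimal. For an antisymmetric matrix $Y$ and even $m\ge4$, define
$$Q_m(Y)=\sum_{i_1,\dots,i_m\ \text{distinct}}Y_{i_1i_2}Y_{i_2i_3}\cdots Y_{i_mi_1},\qquad Q_2(Y)=\sum_{i\ne j}\Big(Y_{ij}Y_{ji}+\frac1N\Big).$$
For $m\ge 4$, each unoriented cycle occurs $2m$ times with the same sign. Hence $\mathbb EQ_m(W)^2\to2m$. This also holds for $m=2$ by direct calculation.

Expand $\mathbb E\,Q_{m_1}(W)\cdots Q_{m_r}(W)$ as a sum over $r$ cycles, regarding a 2-cycle as one edge. Each term is $O(N^{-\sum m_a/2})$, and it vanishes unless every edge lies in at least two cycles. A nonzero term thus has at most $\sum m_a/2$ vertices. Only terms in which every vertex lies in exactly two cycles survive in the limit.

In such a term, the two cycles through a vertex have the same edges at that vertex, so by connectedness they coincide. The limiting moments therefore obey Wick's rule:
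$$(Q_2(W),Q_4(W),\dots)\ \Longrightarrow\ \text{independent }\mathcal N(0,2m). \tag{9}$$

These statistics are asymptotically functions of the eigenvalues. Put
$$\widetilde Q_m(Y)=\mathbb E_{W'}\operatorname{tr}(Y+\mathrm iW')^m,$$
which is real and $O(N)$-invariant. The average over $W'$ replaces each power $Y_{ij}^n$ by the Hermite polynomial $N^{-n/2}He_n(\sqrt N\,Y_{ij})$. The terms with distinct indices give $Q_m$. At $Y=W$, each of the other $O(N^{m-1})$ terms has second moment $O(N^{-m})$. Two of them are orthogonal unless they use the same edges with the same multiplicities. Consequently,
$$\mathbb E\big(\widetilde Q_m(W)-Q_m(W)\big)^2=O(1/N). \tag{10}$$

## IV. Invariants of the matrix with non-zero mean

### A. Energy and entropy

In this subsection and the next we assume only
$$\|M\|\le1,\qquad |M_{ij}|\le\sqrt3/N. \tag{11}$$
Let $\nu$ be any law on signed permutations. Denote its relative entropy with respect to the uniform law by $D(\nu)$, and put $X=\mathbb E_\nu\Pi$. We will bound $U(X)$ by $D(\nu)$ one row at a time. Related row-wise and sub-Gaussian estimates appear in [13, 5].

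The rows $m_a$ of $M$ satisfy $|m_a|^2\le3/N$. The $i$-th row of $XM$ is $y_i=\mathbb E_\nu s_im_{\tau(i)}$. Set
$$q_i=N|y_i|^2\le3,\qquad F_{ia}=N\,y_i\cdot m_a.$$
By (11),
$$\mathbb E_\nu s_iF_{i\tau(i)}=q_i,\qquad F_{ia}^2\le3q_i\le9,\qquad \frac1N\sum_aF_{ia}^2=N|My_i|^2\le q_i.$$
Since $(2n-1)!!\ge3^{n-1}$, it follows that
$$c_i:=\frac1N\sum_a\cosh F_{ia}\le1+\sum_{n\ge1}\frac{3^{n-1}q_i^n}{(2n)!}\le e^{q_i/2}.$$

Now reveal the variables $\xi_i=(s_i,\tau(i))$ in an independent uniformly random order, as in Radhakrishnan's proof of Brégman's theorem [14]. Let $R_i$ be the set of values still unused just before $\xi_i$ is revealed. Under the uniform law, $\xi_i$ is conditionally uniform on $\{\pm1\}\times R_i$. The chain rule and the inequality $D(\mu\|\mu_0)\ge\mathbb E_\mu f-\log\mathbb E_{\mu_0}e^f$ give
$$D(\nu)\ge\sum_i\Big(q_i-\mathbb E\log\frac1{|R_i|}\sum_{a\in R_i}\cosh F_{ia}\Big),$$
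where the expectation is over $\nu$ and the order.

Given $\tau$ and $|R_i|=r$, the set $R_i$ consists of $\tau(i)$ and a uniform $(r-1)$-subset of the other values. The average inside the logarithm therefore has conditional mean at most
$$\frac{\cosh3}{r}+\frac{(r-1)N}{r(N-1)}\,c_i\le\frac{\cosh3}r+c_i.$$
Here $c_i\ge1$, and $r$ is uniform on $\{1,\dots,N\}$. Jensen's inequality yields
$$D(\nu)\ge\frac12\sum_iq_i-\sum_{r=1}^N\frac{\cosh 3}r\ge\frac N2\|XM\|_F^2-C\log N.$$

The law of $\Pi^T$ has the same relative entropy, so the same bound holds with $\|X^TM\|_F=\|MX\|_F$. By (6), $U(X)\le\frac N4(\|MX\|_F^2+\|XM\|_F^2)$. We arrive at
$$U(\mathbb E_\nu\Pi)\le D(\nu)+C\log N \tag{12}$$
for every $\nu$, with an absolute constant $C$.

### B. The free energy of two replicas

Take $\nu$ proportional to $e^{U(\Pi)}$, so that $\log\mathbb E_\Pi e^U=\mathbb E_\nu U-D(\nu)$. To apply (12), we remove most pair correlations by conditioning on a few variables. This is the correlation rounding method of [15, 16].

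Let $T=\lceil N^{2/3}\rceil$. For any indices $i,j_1,\dots,j_T$, the chain rule for mutual information under $\nu$ gives
$$\sum_{t=1}^TI(\xi_i;\xi_{j_t}\mid\xi_{j_1},\dots,\xi_{j_{t-1}})\le\log 2N.$$
Averaging over independent uniform indices, we find a set $\Lambda$ with $|\Lambda|<T$ and
$$\frac1{N^2}\sum_{i,j}I(\xi_i;\xi_j\mid\xi_\Lambda)\le\frac{\log2N}{T}.$$

Let $\nu_z$ be the law $\nu$ conditioned on $\xi_\Lambda=z$, and let $X_z=\mathbb E_{\nu_z}\Pi$. Each term of
$$U(\Pi)=\frac N2\sum_{i\ne j}M_{ij}s_is_jM_{\tau(i)\tau(j)}$$
is a function of $(\xi_i,\xi_j)$ bounded by $3/(2N)$. Averaging each term over the product of the two marginals of $\nu_z$ gives $U(X_z)$. By Pinsker's and Jensen's inequalities,
$$\mathbb E_\nu U\le\mathbb E_zU(X_z)+\frac{3N}2\sqrt{\frac{2\log2N}{T}}.$$
The difference $\mathbb E_zD(\nu_z)-D(\nu)$ is the entropy of $\xi_\Lambda$, which is at most $T\log2N$. Applying (12) to each $\nu_z$, we obtain under (11)
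$$\log\mathbb E_\Pi e^{U(\Pi)}\le CN^{2/3}\log N. \tag{13}$$

### C. The second moment

Fix $0<\beta<1$ and suppose that
$$\|M\|\le\beta,\qquad |M_{ij}|\le\sqrt3\beta/N. \tag{14}$$
Then $|\operatorname{tr}M^m|\le\|M\|^{m-2}\|M\|_F^2\le3\beta^m$ for $m\ge2$, and $|B_{ij}|\le3/N$.

For fixed $m\ge2$, tuples with a repeated index contribute $O(1/N)$ to both $\operatorname{tr}M^m$ and $\operatorname{tr}B^m$. A uniform permutation sends a tuple of distinct indices to a uniform tuple of distinct indices. Hence
$$\mathbb E_\tau\operatorname{tr}B^m=(\operatorname{tr}M^m)^2+O(1/N).$$

Composing $\tau$ with a transposition changes $O(N^{m-1})$ terms of $\operatorname{tr}B^m$, each by $O(N^{-m})$. Maurey's inequality [17] says that a function on $S_N$ which changes by at most $b$ under a transposition deviates from its mean by more than $\delta$ with probability at most $2e^{-\delta^2/(CNb^2)}$. Thus, for fixed $\delta>0$ and large $N$,
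$$\mathbb P_\tau\big(|\operatorname{tr}B^m-(\operatorname{tr}M^m)^2|>\delta\big)\le2e^{-c(m,\delta)N}. \tag{15}$$

We split the sum (7) into two parts.

- **$\|B\|>\beta$.** Choose an even $m$ with $9\beta^{2m}<\beta^m/2$. Since $\|B\|^m\le\operatorname{tr}B^m$, this event has probability at most $2e^{-cN}$ by (15). The matrix $M/\beta$ satisfies (11), so Hölder's inequality and (13) give
$$\mathbb E_\Pi\big[e^U;\ \|B\|>\beta\big]\le\big(\mathbb E_\Pi e^{U/\beta^2}\big)^{\beta^2}\big(2e^{-cN}\big)^{1-\beta^2}\to0.$$

- **$\|B\|\le\beta$.** Appendix B shows that, uniformly on this event,
$$\mathbb E_se^{s^TBs/2}=\exp\Big(\sum_{m\ge2}\frac{\operatorname{tr}B^m}{2m}\Big)+o(1).$$
The series converges uniformly because $|\operatorname{tr}B^m|\le9\beta^{m-2}$. Each of its terms concentrates by (15).

Together the two parts give, under (14),
$$\mathbb EL^2=e^{\Sigma(M)}+o(1). \tag{16}$$

### D. Visibility of an arbitrary mean

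We continue to assume (14). Expand $Q_m(W+M)$ according to which edges carry $W$. The two unmixed terms are $Q_m(W)$ and $\operatorname{tr}M^m+O(1/N)$.

In a mixed term, the $j$ edges carrying $W$ form $c\ge1$ paths on $j+c$ vertices. Summation over the other $m-j-c$ vertices gives coefficients $O(N^{-c})$. The resulting sum is centered and has variance $O(N^{j+c}N^{-2c}N^{-j})=O(1/N)$. Therefore
$$Q_m(W+M)-Q_m(W)-\operatorname{tr}M^m\to0\quad\text{in }L^2.$$
For invariant $E$ we have $\mathbb P(W+M\in E)^2\le\mathbb EL^2\cdot\mathbb P(W\in E)$. By (10) and (16), the difference $\widetilde Q_m-Q_m$ thus tends to zero in probability at $W+M$ as well.

Pass to a subsequence along which $\operatorname{tr}M^m\to t_m$ for every $m$. The odd traces vanish, and $\Sigma(M)\to\Sigma=\sum_m t_m^2/2m$. With sums over even $m$, put
$$Z_K=\sum_{m\le K}\frac{t_m}{2m}\widetilde Q_m,\qquad \Sigma_K=\sum_{m\le K}\frac{t_m^2}{2m}.$$
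By (9), $Z_K(W)\Rightarrow Z\sim\mathcal N(0,\Sigma_K)$ and $Z_K(W+M)\Rightarrow Z+\Sigma_K$. For bounded continuous $f$ it follows that
$$\mathbb E[Lf(Z_K(W))]=\mathbb Ef(Z_K(W+M))\to\mathbb E[e^{Z-\Sigma_K/2}f(Z)].$$
Together with (16), this gives
$$\mathbb E\big(L-f(Z_K(W))\big)^2\to e^\Sigma-e^{\Sigma_K}+\mathbb E\big(f(Z)-e^{Z-\Sigma_K/2}\big)^2.$$

The right side can be made arbitrarily small by choosing $K$ and then $f$. Hence $L$ converges in law to $\exp\mathcal N(-\Sigma/2,\Sigma)$. Since $L$ is bounded in $L^2$, (5) gives $V_N(M)\to\operatorname{erf}\sqrt{\Sigma/8}$. The event $\{f(Z_K)>1\}$ depends only on the eigenvalues, and it attains $V_N(M)$ up to an error $\mathbb E|L-f(Z_K(W))|$.

Now let $J_0<\sqrt3$ and take any sequence of means satisfying (1). It suffices to treat subsequences with $\|M\|\to\ell$.

- **$\ell<1$.** Condition (14) holds for some $\beta<1$ and all large $N$, so the calculation above applies.
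- **$\ell\ge1$.** Fix $\beta\in(J_0/\sqrt3,1)$. For large $N$, the matrix $M'=\beta M/\|M\|$ satisfies (14), and $\beta/\|M\|\le 1$. Since $|\operatorname{tr}M'^{\,2n}|\ge2\beta^{2n}$, we have $\Sigma(M)\ge\Sigma(M')\ge-\log(1-\beta^4)$. Apply (8) and let $\beta\to1$. Both sides of (4) tend to $1$, also for events depending on the eigenvalues.

This proves Theorem 2. ∎

Some bound on $J_0$ is necessary in Theorem 2, for the same reason as in sparse principal component analysis [6]. Let $a,b$ be indicator vectors of disjoint sets of size $\lfloor N/25\rfloor$, and let $M=\frac{23}N(ab^T-ba^T)$. Then $\|M\|\to0.92$, so $\Sigma(M)$ stays bounded.

For large $N$ there are at most $e^{0.4N}$ matrices $M^\Pi$, because $\frac2{25}\log(50e)<0.4$. Each sum $N\sum_{i<j}J_{ij}M^\Pi_{ij}$ has variance $N\|M\|^2$. By the union bound, their maximum is below $0.83N$ with probability tending to one when the mean is zero. When the mean is $M$, the sum with $\Pi=I$ equals $0.92^2N+o(N)>0.84N$. So $V_N(M)\to1$, and (4) fails at $J_0=23$. We do not determine the best constant that could replace $\sqrt3$.

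### E. The most visible mean

By Appendix A, every mean satisfying (1) obeys
$$\Sigma(M)\le\Sigma(J_0A/N),\qquad \|M\|\le\|J_0A/N\|\le2J_0/\pi.$$
The positive eigenvalues of $\mathrm iJ_0A/N$ are bounded by $\theta_k=2J_0/((2k-1)\pi)$ and converge to these values. For $J_0<\pi/2$, dominated convergence and the product formula for the cosine give
$$\Sigma(J_0A/N)\to\sum_{n\ge1}\frac1n\Big(\sum_k\theta_k^{2n}\Big)^2=-\sum_{k,l}\log(1-\theta_k^2\theta_l^2)=-\sum_k\log\cos(J_0\theta_k)=\Sigma_*.$$
As $\pi/2<\sqrt3$, Theorem 2 proves (3) for $J_0\le\pi/2$. Larger $J_0$ are covered by (8).

It remains to identify the visible means at $J_0=\pi/2$. By the two cases in Section IV D, $V_N(M)\to1$ is equivalent to $\|M\|\to1$. This certainly holds if $\min_\Pi\|M^\Pi-J_0A/N\|_F\to0$.

Conversely, suppose that $\|M\|\to1$. Put $S=NM/J_0$, and let $v$ be a top unit eigenvector of $\mathrm iS$. After a signed permutation we may write $v_j=r_je^{-\mathrm i\phi_j}$, with $r_j\ge0$ and $0\le\phi_1\le\dots\le\phi_N<\pi$. Then
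$$\frac{2N}\pi-o(N)=v^*\mathrm iSv=2\sum_{j<l}S_{jl}r_jr_l\sin(\phi_l-\phi_j)\le v^*\mathrm iAv\le\frac{2N}{\pi}.$$
The second eigenvalue of $\mathrm iA$ is at most $2N/(3\pi)$, so $v=u_1+o(1)$ up to a phase. Hence $u_1^*\mathrm i(A-S)u_1=o(N)$, that is,
$$\sum_{j<l}(1-S_{jl})\sin\frac{\pi(l-j)}N=o(N^2).$$
All terms are nonnegative, and the sine is below $\delta$ for only $O(\delta N^2)$ pairs. Thus $\sum_{j<l}(1-S_{jl})=o(N^2)$, and $\|S-A\|_F=o(N)$. This proves Theorem 1. ∎

## V. The higher critical values

Let $M=J_0A/N$ and $\theta=2J_0/\pi$. We treat the two sides of the threshold separately.

### A. Below the threshold

Suppose that $\theta<1$, and let $v$ be covariant. Put $\Gamma=\mathbb E_\Pi[L_\Pi\,\Pi u_ku_k^*\Pi^T]$. Covariance and the calculation leading to (7) give
$$\mathbb E|u_k^*v(W+M)|^2=\mathbb E\,v(W)^*\Gamma v(W)\le\big(\mathbb E\|\Gamma\|_F^2\big)^{1/2}=\big(\mathbb E_\Pi e^{U(\Pi)}|u_k^*\Pi u_k|^2\big)^{1/2}.$$
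Applying (16) to $\sqrt p\,M$ shows that $\mathbb E_\Pi e^{pU}$ is bounded for some $p>1$. Given $\tau$, the quantity $u_k^*\Pi u_k$ is a sum of $N$ independent signs with coefficients of modulus $1/N$. Each of its $L^r$ norms, $r<\infty$, is therefore $O(N^{-1/2})$. Hölder's inequality bounds the last display by $O(N^{-1/2})$.

### B. Above the threshold

Suppose that $\theta>1$. Limits here are in probability, and errors in vectors are measured in the Euclidean norm.

We use two classical facts [18]: the spectral distribution of $\mathrm iW$ tends to the semicircle $\rho_0$ on $[-2,2]$, and $\|W\|\to2$. For a Haar orthogonal $O$, a fixed matrix $\Phi$ and unit vectors $x,y\in\mathbb C^N$, the quantity $x^*O\Phi O^Ty$ has mean $x^*y\operatorname{tr}\Phi/N$ and variance $O(\|\Phi\|^2/N)$. The orthogonal invariance of $W$ therefore implies
$$x^*\varphi(\mathrm iW)y=x^*y\int\varphi\,\rho_0+o(1) \tag{17}$$
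for deterministic unit $x,y$ and for $\varphi$ continuous near $[-2,2]$. For $z=t+1/t$ with $t>1$, the integrals of $(z-\lambda)^{-1}$ and $(z-\lambda)^{-2}$ against $\rho_0$ are $1/t$ and $1/(t^2-1)$.

Put $\mu=\theta+1/\theta$. We first show that the second eigenvalue of $\mathrm i\mathbf J$ stays below $\mu$ by a fixed amount. Choose $\max(1,\theta/3)<t<\theta$, and let $H=\sum_{l=2}^K\theta_lu_lu_l^*$. By (17),
$$H^{1/2}(t+1/t-\mathrm iW)^{-1}H^{1/2}=H/t+o(1).$$
With probability tending to one, this matrix has norm less than $1$, and so $\mathrm iW+H\le t+1/t$. Also $\mathrm iM\le\theta u_1u_1^*+H+\theta_{K+1}$. By interlacing, the second eigenvalue is at most $t+1/t+\theta_{K+1}$, which is less than $\mu$ for large fixed $K$.

Next consider $y=(\mu-\mathrm iW)^{-1}u_1$. Since $u_1^Tu_1=0$ and $W^T=-W$, formula (17) gives
$$u_1^*y\to\frac1\theta,\qquad u_1^Ty\to0,\qquad |y|^2\to\frac1{\theta^2-1},\qquad y^Ty\to0.$$
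Let $r$ be the component of $y$ orthogonal to $u_1$ and $\bar u_1$. Then $|r|/|y|\to1/\theta$ and $r^Tr\to0$. So the real and imaginary parts of $r$ are asymptotically orthogonal and of equal length.

The law of $r$ is invariant under all real orthogonal maps fixing $u_1$. After normalization, its real and imaginary parts are thus within $o(1)$ of a uniform orthonormal pair in a space of dimension $N-2$. Such a pair can be coupled to within $o(1)$ with two independent $\mathcal N(0,I/N)$ vectors. Therefore
$$\frac y{|y|}=\sqrt{1-\theta^{-2}}\,u_1+\frac{\zeta}{\theta\sqrt N}+o(1), \tag{18}$$
where the $\zeta_j$ are independent standard complex Gaussians.

Since $\|M\|_F$ is bounded, $M\zeta/\sqrt N\to0$. Hence $(\mu-\mathrm i\mathbf J)y=u_1-\mathrm iMy\to0$. By the bound on the second eigenvalue, the top unit eigenvector $w$ of $\mathrm i\mathbf J$ also satisfies (18), up to a phase.

Now multiply the phase of each coordinate by $2k-1$:
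$$v_j=f(w_j),\qquad f(\varrho e^{\mathrm i\phi})=\varrho e^{\mathrm i(2k-1)\phi}.$$
This is a covariant unit vector because $2k-1$ is odd. The map $f$ is $(2k-1)$-Lipschitz, and it sends $u_1$ to $u_k$ coordinate by coordinate. By (18), the rotational invariance of each $\zeta_j$, and the law of large numbers,
$$|u_k^*v|\to\frac1\theta\,\mathbb Ef\big(\sqrt{\theta^2-1}+\zeta_1\big)=\frac2\theta\int_0^\infty \varrho^2e^{1-\theta^2-\varrho^2}I_{2k-1}\big(2\varrho\sqrt{\theta^2-1}\big)\,d\varrho>0. \tag{19}$$
Here $I_n$ is the modified Bessel function, and $\theta=2J_0/(\pi J)$ in the original units. This proves Theorem 3. ∎

The values (2) mark the appearance of outliers. For recovery of the modes by covariant vectors, all of them can be lowered to $\pi J/2$, and none can be lowered further.

## Appendix A: Extremal property of the constant antisymmetric matrix

Extend vectors to all integer indices by $g_{j+N}=-g_j$. Then
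$$(Ag)_j=g_{j+1}+\dots+g_{j+N-1},\qquad (Ag)_j-(Ag)_{j+1}=g_j+g_{j+1}. \tag{A1}$$
Shifts are signed permutations that commute with $A$. From (A1) we get $\mathrm iAu_k=\cot\frac{(2k-1)\pi}{2N}\,u_k$, in agreement with [1].

Let $S$ be real antisymmetric with $|S_{ij}|\le1$. We compare its moments with those of $A$ by the majorization argument of Fang and Huang [11], written here for every even power.

Put $[f,g]=\max_\Pi f^T\Pi g$, and let $h_k$ be the indicator of $\{1,\dots,k\}$. Then $[f,h_k]$ is the sum of the $k$ largest $|f_j|$. Write $f\preceq g$ if $[f,h_k]\le[g,h_k]$ for all $k$. By summation by parts, this implies $[f,w]\le[g,w]$ for every $w$, and in particular $|f|\le|g|$.

The entries of $Ah_k$ are $k+1-2j$ for $j\le k$ and $-k$ for $k<j\le N$. Antisymmetry gives
$$h_k^TSf\le\sum_{j<l\le k}|f_j-f_l|+k\sum_{k<l\le N}|f_l|\le[f,Ah_k],$$
where the last step follows by sorting $f_1,\dots,f_k$. The class of matrices $S$ is closed under signed permutations, so
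$$[Sf,h_k]\le[f,Ah_k]. \tag{A2}$$

Call $g$ a *bump* with center $c\in\frac12\mathbb Z$ if $g_j$ is a nonincreasing function of the distance from $j$ to $c$ on $\mathbb R/2N\mathbb Z$. Within distance $N/2$ of $c$ we have $g_j\ge g_{j+N}=-g_j$, so $g_j\ge0$ there. By (A1), $Ag$ is then a bump with center $c-N/2$. Each $h_k$ is a bump.

Given a bump $g$, choose a shift $h$ of $h_k$ such that the centers of $g$ and $Ah$ differ by at most $1/2$. List the $N$ consecutive integers nearest to the midpoint of these centers, in order of distance. Along this list, both $g$ and $Ah$ are nonnegative and nonincreasing. Therefore
$$[g,Ah_k]=g^TAh=-h^TAg\le[Ag,h_k]. \tag{A3}$$

By (A2) and (A3), if $f\preceq g$ and $g$ is a bump, then $Sf\preceq Ag$. Start from a coordinate vector $e_j\preceq h_1$ and iterate. This gives $|S^ne_j|\le|A^nh_1|=|A^ne_j|$. Summing the squares over $j$, we obtain
$$|\operatorname{tr}S^{2n}|\le|\operatorname{tr}A^{2n}|,\qquad n\ge1.$$
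Letting $n\to\infty$ recovers Pick's bound $\|S\|\le\|A\|=\cot\frac\pi{2N}$.

## Appendix B: The sum over signs

Let $B$ be symmetric with zero diagonal, $|B_{ij}|\le3/N$ and $\|B\|\le\beta<1$. Then $\|B\|_F\le3$. For a standard Gaussian vector $g$,
$$\mathbb Ee^{g^TBg/2}=\det(1-B)^{-1/2}=\exp\Big(\sum_{m\ge2}\frac{\operatorname{tr}B^m}{2m}\Big). \tag{B1}$$
We show that replacing $g$ by uniform signs $s$ changes this by $o(1)$, uniformly in $B$.

We first bound a higher exponential moment. Choose $p>1$ with $p^2\beta<1$, and put $p'=p/(p-1)$ and $\epsilon=1/(8pp')$. Split $B=B_++B_-+B_0$ according to whether the eigenvalues are above $\epsilon$, below $-\epsilon$, or in between. Then $\operatorname{rank}B_+\le9/\epsilon^2$ and $|\operatorname{tr}B_0|=|\operatorname{tr}(B_++B_-)|\le9/\epsilon$.

Let $B'$ be $B_0$ with its diagonal removed. We have $\|B'\|\le2\epsilon$, $\|B'\|_F\le3$ and
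$$s^TBs\le s^TB_+s+s^TB's+9/\epsilon.$$
The Hubbard–Stratonovich transformation and $\cosh x\le e^{x^2/2}$ give
$$\mathbb E_se^{p^2s^TB_+s/2}\le\det(1-p^2B_+)^{-1/2}\le C_\beta.$$
Taking $s_i=\operatorname{sign}g_i$, we have $s^TB's=\frac\pi2\mathbb E[g^TB'g\mid s]$. By Jensen's inequality,
$$\mathbb E_se^{pp's^TB's/2}\le\det\big(1-\tfrac\pi2pp'B'\big)^{-1/2}\le C_\beta,$$
because $\frac\pi2pp'B'$ has zero trace, bounded Frobenius norm, and operator norm below $1/2$. Hölder's inequality now bounds $\mathbb E_se^{ps^TBs/2}$ uniformly. The corresponding Gaussian moment is bounded by (B1) applied to $pB$.

Next replace the signs by Gaussians one at a time, by Lindeberg's method. The form $x^TBx/2$ is affine in $x_i$. Its slope $\sum_jB_{ij}x_j$ is independent of $x_i$ and has third absolute moment $O(N^{-3/2})$. The first two moments of $s_i$ and $g_i$ agree. Taylor's formula therefore gives
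$$\mathbb E\varphi(s^TBs/2)-\mathbb E\varphi(g^TBg/2)=O(N^{-1/2})$$
for every fixed $\varphi$ with bounded third derivative.

Choose such a $\varphi$ with $0\le\varphi(x)\le e^x$ and with equality $\varphi(x)=e^x$ for $x\le K$. The exponential moment bounds make both truncation errors $O(e^{-(p-1)K})$. Letting $N\to\infty$ and then $K\to\infty$, we obtain
$$\mathbb E_se^{s^TBs/2}=\det(1-B)^{-1/2}+o(1).$$
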